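\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\Nd}{Nd}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\restatedname}{}
\newtheorem*{innerrestated}{\restatedname}
\newenvironment{restated}[1]
  {\renewcommand{\restatedname}{#1}\begin{innerrestated}}
  {\end{innerrestated}}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Classification of\\ Counterfactually Invariant Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

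\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Fawkes and Evans: in almost every discrete structural causal model, a function is counterfactually invariant exactly when it ignores all descendants of the intervened variable. The proof compares three configurations along one directed path, and uses no polynomials and no union over functions. It closes a gap in the original argument and shows that the conclusion holds whenever the noise has full support. We also give an elementary proof of their companion result, that invariance has measure zero among the models which satisfy the conditional independences it implies.
\end{abstract}

\section{Introduction}

A predictor is \emph{counterfactually invariant} if its output for each individual is the same whatever value an intervention assigns to a chosen variable $Z$. The requirement is used to express robustness to spurious features \citep{veitch2021} and fairness towards a protected attribute \citep{kusner2017}. One way to meet it is to discard every descendant of $Z$ \citep[Lemma~1]{kusner2017}.

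The classification theorem of \citet[Proposition~4.6]{fawkes2023} says that in almost all discrete models there is no other way. Their proof fixes a function, writes its invariance as a polynomial equation in the noise distribution, and describes a model which violates the equation. It then uses the fact that a nonzero polynomial vanishes on a null set, and takes a union over all functions. We know of no other proof. The closest earlier result is Theorem~2 of \citet{nilforoshan2022}, which reaches a similar conclusion for fair decision policies from an assumption that counterfactual transitions between covariate values have positive probability.

Our aim is a simpler proof of the classification. Given a function that depends on a descendant of $Z$, we write down one value of the noise at which invariance fails. The theorem therefore holds throughout the interior of the parameter space, and the only fact needed about measure is that the boundary of a polytope is null. The construction also handles a case which the original one misses, where the descendant is not a child of $Z$.

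We then consider the companion result that conditional independence does not imply invariance \citep[Proposition~4.4]{fawkes2023}. Its proof assumes a rational parameterisation of the independence model. We avoid this assumption by sliding the invariant models along straight lines. Neither of our proofs relies on a result from that paper.

\section{Background}

\paragraph{Notation} Fix a finite directed acyclic graph with vertex set $\bV$, and a vertex $Z$ on which we intervene. Each variable $V$ is \emph{discrete}, meaning that its domain $\cX_V$ is finite and has at least two elements. A \emph{configuration} is a point $x$ of $\cX=\prod_V\cX_V$. We write $\Pa(V)$ for the parents of $V$, $\De(Z)$ for the descendants of $Z$, and $\Nd(Z)$ for all other vertices. A vertex counts as its own ancestor and descendant.

\paragraph{Structural Causal Models} We use the response function representation of \citet{balke1994}, as Fawkes and Evans do. Let $\cN_V$ be the set of all functions $\cX_{\Pa(V)}\to\cX_V$, and let $\cN=\prod_V\cN_V$. A \emph{noise value} $n\in\cN$ determines the configuration $\bV(n)$, the unique solution of
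\[
x_V=n_V(x_{\Pa(V)}),\qquad V\in\bV .
\]
When the equation for $Z$ is replaced by $x_Z=z$, the unique solution is written $\bV(z,n)$. A \emph{model} is the distribution $p$ of a random noise value $N$. Its \emph{observational distribution} is the law of $\bV(N)$. We abbreviate $\bV(z,N)$ to $\bV(z)$, with coordinates $V(z)$.

Fawkes and Evans define models to have independent noise, while their proofs work with all distributions on $\cN$. We cover both parameter spaces:
\begin{itemize}
\item the simplex $\Delta$ of all distributions on $\cN$, with coordinates $p(n)$;
\item the product of simplices $\Pi$, with coordinates $p_V(r)$ for $r\in\cN_V$, where $p(n)=\prod_V p_V(n_V)$.
\end{itemize}
Each is a polytope and carries its own Lebesgue measure. A model has \emph{full support} if $p(n)>0$ for all $n$. For a model in $\Pi$ the observational distribution is
\begin{equation}\label{eq:kernel}
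P(x)=\prod_V K_V(x_V\mid x_{\Pa(V)}),\qquad K_V(v\mid a)=\sum_{r:\,r(a)=v}p_V(r).
\end{equation}

\subsection{Invariant Functions and Variables}

\begin{definition}[\citealp{veitch2021}]
A function $f$ from $\cX$ to any set is \textbf{counterfactually invariant}, or simply \textbf{invariant}, if $f(\bV(z))=f(\bV(z'))$ almost surely for all $z,z'$. A variable $Y$ is invariant if $x\mapsto x_Y$ is.
\end{definition}

A function of only some of the variables is regarded as a function on $\cX$ which ignores the others.

\section{Invariant Functions and the Causal Graph}

If $f$ is not a function of $\Nd(Z)$ only, then it separates two configurations that differ at a single descendant $D$ of $Z$. We take this starting point, and the idea of seeking a deterministic witness, from Fawkes and Evans. They go on to ask for a model in which $Z$ switches the value of $D$ while the other covariates stay fixed. The next example shows that such a model may not exist, and how a third configuration removes the need for it.

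\begin{example}\label{ex:chain}
Take binary variables with graph $Z\to A\to D$, and let $f=A\oplus D$ be addition modulo $2$. An intervention on $Z$ can never change $D$ while leaving $A$ fixed. Changing both does not help, since $f$ then keeps its value. Consider instead
\[
x=(0,0,0),\qquad x'=(0,0,1),\qquad w=(1,1,0).
\]
With the mechanisms $A:=Z$ and $D:=0$, the two interventions on $Z$ produce $x$ and $w$. With $A:=Z$ and $D:=1-A$, they produce $x'$ and $w$. Under full support, an invariant function therefore has the same value at $x$, $w$ and $x'$. In particular $f$ is not invariant.
\end{example}

The same choice of $w$ works in any graph, and gives the classification. All proofs are in Appendix~\ref{app}.

\begin{proposition}\label{prop:main}
In every model with full support, the invariant functions are exactly the functions of $\Nd(Z)$ only. In particular, this holds for almost all models in $\Delta$ and for almost all models in $\Pi$.
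\end{proposition}

The second sentence is Proposition~4.6 of \citet{fawkes2023}. Building a witness along one path is a familiar device in completeness proofs for graphical criteria; see, for example, \citet[Theorem~3]{shpitser2010}.

A statement about almost all models says nothing, by itself, about the models compatible with one given observational distribution. Since our exceptional set is explicit, we can treat these too.

\begin{corollary}\label{cor:fibre}
Let $P$ be a strictly positive distribution on $\cX$ that factorises according to the graph. In either $\Delta$ or $\Pi$, the models with observational distribution $P$ form a polytope. At almost every point of this polytope, the invariant functions are exactly the functions of $\Nd(Z)$ only.
\end{corollary}

\section{Invariant Variables and Conditional Independence}

We now come to the companion result, which is not needed for the classification. Fix an outcome $Y\in\De(Z)\setminus\{Z\}$. This is the only case to consider, as non-descendants are always invariant and $Z$ never is.

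\subsection{The Independence Model}

\begin{definition}[\citealp{shpitser2010}]
A set $S\subseteq\bV\setminus\{Z,Y\}$ is a \textbf{valid adjustment set} if it blocks every non-causal path from $Z$ to $Y$, and contains no descendant of any vertex other than $Z$ on a directed path from $Z$ to $Y$.
\end{definition}

In the chosen parameter space, let $\cM$ be the set of models satisfying $Y\perp Z\mid S$ for all valid adjustment sets $S$. Theorem~4 of \citet{shpitser2010} gives $Y(z)\perp Z\mid S$ for every such $S$ and every model in $\Pi$. An invariant $Y$ equals $Y(z)$ almost surely, so we recover the known implication
\begin{equation}\label{eq:implies}
p\in\Pi\ \text{ and }\ Y\text{ is invariant under }p\quad\Longrightarrow\quad p\in\cM .
\end{equation}

The set $\cM$ is cut out of a polytope by polynomial equations. It is therefore closed, and is a finite union of smooth manifolds \citep[Section~2.9]{bochnak1998}. By \emph{Lebesgue measure within $\cM$} we mean $d$-dimensional volume, that is, Hausdorff measure, where $d=\dim\cM$. We use only that this measure is translation invariant and is $\sigma$-finite on $\cM$.

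\subsection{Invariance Is Rare Within the Independence Model}

For independent noise, an argument through a single rational parameterisation of $\cM$ is not available in general.

\begin{example}
Take binary variables with graph $Z\to A\to Y$, and work in $\Pi$. Then $\cM$ is defined by $Y\perp Z$, which reads
\[
\operatorname{Var}(Z)\,\bigl(K_A(1\mid1)-K_A(1\mid0)\bigr)\,\bigl(K_Y(1\mid1)-K_Y(1\mid0)\bigr)=0 .
\]
Along any rational map from an open subset of Euclidean space into $\cM$, one of the three factors vanishes identically. No single factor vanishes on all of $\cM$, so the map is not onto.
\end{example}

We use instead the classical argument by disjoint translates, familiar from Vitali's non-measurable set.

\begin{lemma}\label{lem:slide}
Fix a coordinate $j$, a vector $h$ with $h_j\neq0$, and $\varepsilon>0$. Then
\[
B(j,h,\varepsilon)=\{p:\ p_j=0\text{ and }p+th\in\cM\text{ for all }t\in[0,\varepsilon]\}
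\]
has Lebesgue measure zero within $\cM$.
\end{lemma}

Invariance forces some coordinate of $p$ to be zero, and mass can be moved onto a suitable such coordinate without leaving $\cM$. This gives the second part of the following result, which is Proposition~4.4 of \citet{fawkes2023}. For the first part we extend their binary example from an edge to a path.

\begin{proposition}\label{prop:indep}
Let $Y\in\De(Z)\setminus\{Z\}$.
\begin{enumerate}
\item[(i)] For any $z\ne z'$ and $q\in[0,1]$, some model with independent noise has mutually independent variables, a binary $Y$, and $P(Y(z)=Y(z'))=q$.
\item[(ii)] In either $\Delta$ or $\Pi$, the models in $\cM$ under which $Y$ is invariant have Lebesgue measure zero within $\cM$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The classification of Fawkes and Evans follows from the freedom to prescribe a response function at two different arguments. Applied along one path, this shows that a descendant of $Z$ can enter an invariant predictor only if the model rules out some noise value entirely. Their result on conditional independence has a related explanation: invariance forces a probability to be zero, while the independences allow it to be positive.

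\appendix
\section{Proofs}\label{app}

\subsection{Invariant Functions and the Causal Graph}

\begin{restated}{Proposition~\ref{prop:main}}
In every model with full support, the invariant functions are exactly the functions of $\Nd(Z)$ only. In particular, this holds for almost all models in $\Delta$ and for almost all models in $\Pi$.
\end{restated}

\begin{proof}
The equations for $\Nd(Z)$ involve no other variables, so every function of $\Nd(Z)$ is invariant.

Let $f$ be any other function. Changing one coordinate at a time, we find configurations $x,x'$ with $f(x)\ne f(x')$ that differ only at some $D\in\De(Z)$. Take a path $Z=V_0\to\dots\to V_k=D$, and obtain $w$ from $x$ by changing the values at $V_0,\dots,V_{k-1}$ (so $w=x$ if $k=0$). Some $u\in\{x,x'\}$ has $f(u)\neq f(w)$. Let $n_Z$ be the constant $u_Z$, and for each $V\ne Z$ choose $n_V$ with
\begin{equation}\label{eq:witness}
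n_V(u_{\Pa(V)})=u_V,\qquad n_V(w_{\Pa(V)})=w_V .
\end{equation}
The two requirements never conflict: off the path the values agree, and for $V=V_i$ the arguments differ at $V_{i-1}$. Now $\bV(u_Z,n)=u$ and $\bV(w_Z,n)=w$. Since $p(n)>0$, the function $f$ is not invariant.

Models without full support lie on the boundary of $\Delta$ or $\Pi$, which has measure zero.
\end{proof}

\begin{restated}{Corollary~\ref{cor:fibre}}
Let $P$ be a strictly positive distribution on $\cX$ that factorises according to the graph. In either $\Delta$ or $\Pi$, the models with observational distribution $P$ form a polytope. At almost every point of this polytope, the invariant functions are exactly the functions of $\Nd(Z)$ only.
\end{restated}

\begin{proof}
The constraints are linear. In $\Delta$ they are $\sum_{n:\bV(n)=x}p(n)=P(x)$, and in $\Pi$ they are $K_V(v\mid a)=P(V=v\mid\Pa(V)=a)$. They are satisfied by the model with independent noise and
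\[
p_V(r)=\prod_{a\in\cX_{\Pa(V)}}P\bigl(V=r(a)\mid \Pa(V)=a\bigr)>0 .
\]
So the zero set of each coordinate is empty or a proper face of the polytope. Proposition~\ref{prop:main} applies off these faces.
\end{proof}

\subsection{Invariant Variables and Conditional Independence}

\begin{restated}{Lemma~\ref{lem:slide}}
If $h_j\ne0$ and $\varepsilon>0$, then $B=B(j,h,\varepsilon)$ has Lebesgue measure zero within $\cM$.
\end{restated}

\begin{proof}
The set $B$ is closed. Its translates $B+th$, for $t\in[0,\varepsilon]$, lie in $\cM$ and have equal measure. They are disjoint, since the $j$th coordinate determines $t$. A $\sigma$-finite measure cannot be positive on uncountably many disjoint sets.
\end{proof}

\begin{restated}{Proposition~\ref{prop:indep}}
Let $Y\in\De(Z)\setminus\{Z\}$.
\begin{enumerate}
\item[(i)] For any $z\ne z'$ and $q\in[0,1]$, some model with independent noise has mutually independent variables, a binary $Y$, and $P(Y(z)=Y(z'))=q$.
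\item[(ii)] In either $\Delta$ or $\Pi$, the models in $\cM$ under which $Y$ is invariant have Lebesgue measure zero within $\cM$.
\end{enumerate}
\end{restated}

\begin{proof}
Fix a path $Z=V_0\to\dots\to V_k=Y$.

(i) Label two values of each of $V_1,\dots,V_k$ as $0$ and $1$. Take independent bits $U_1,\dots,U_k,C$, with each $U_i$ fair and $P(C=0)=q$. Set
\[
V_1:=U_1\oplus\bigl(C\cdot\mathbf 1\{Z=z\}\bigr),\qquad V_i:=U_i\oplus V_{i-1}\quad(2\le i\le k),
\]
and let each remaining variable be uniform and ignore its parents. No kernel in \eqref{eq:kernel} depends on the parents, so the variables are mutually independent. Also $Y(z)\oplus Y(z')=C$.

(ii) Let $p\in\cM$ make $Y$ invariant. We place $p$ in a set $B(j,h,\varepsilon)$ whose parameters come from a fixed finite list, and Lemma~\ref{lem:slide} then finishes the proof. Write $\delta$ for a point mass.

\emph{The space $\Delta$.} Let $m$ be a most probable noise value and put $u=\bV(m)$. Obtain $w$ from $u$ by changing the values at $V_0,\dots,V_k$, and construct $n$ as in \eqref{eq:witness}, with $n_Z$ the constant $u_Z$. Since $u_Y\ne w_Y$, invariance forces $p(n)=0$. Since $\bV(n)=u=\bV(m)$, moving mass from $m$ to $n$ preserves the observational distribution. Hence $p\in B(n,\delta_n-\delta_m,1/|\cN|)$.

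\emph{The space $\Pi$.} Order the ancestors of $Y$ topologically, and let $A$ be the last one that has a non-invariant parent. The vertex $V_1$ has such a parent, so $A$ exists and comes after $Z$. Moreover $A$ is invariant, because it is either $Y$ or a parent of a later ancestor.

For some $z,z'$ and some $a\ne b$, there is positive probability that the parents of $A$ take the value $a$ under $z$ and $b$ under $z'$. This event is independent of $N_A$. Choose $r\in\cN_A$ with $r(a)\ne r(b)$; the invariance of $A$ then forces $p_A(r)=0$.

Let $s$ be a most probable value of $N_A$, so that $s\neq r$. Let $\nu$ be the uniform distribution on $\cN_A$, and $\kappa$ the uniform distribution on its constant functions. For $0\le t\le1/|\cN_A|$, define models $p'$ and $p''$ by changing only the factor at $A$:
\[
p'_A=p_A+t(\kappa-\delta_s),\qquad p''_A=p_A+t(\nu-\delta_s).
\]
Under $p'$, the ancestors of $Y$ before $A$ are unaffected. The vertex $A$ stays invariant, since only constant functions were added to the support of $N_A$. Each later ancestor had only invariant parents, so it stays invariant by induction along the order. Thus $Y$ is invariant under $p'$, and $p'\in\cM$ by \eqref{eq:implies}.

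A function drawn from either $\kappa$ or $\nu$ has a uniformly distributed value at each argument. By \eqref{eq:kernel}, $p''$ has the same observational distribution as $p'$, so $p''\in\cM$. Hence $p\in B(j,h,1/|\cN_A|)$, where $j$ indexes the coordinate $p_A(r)$, and $h$ equals $\nu-\delta_s$ in the factor at $A$ and zero elsewhere.
\end{proof}

\end{document}
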